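# Regret Budgets: The Attainable Guarantees for Linear and Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise the regret guarantees that can be attained in a stochastic linear bandit with an arbitrary compact action set and an arbitrary parameter set. A guarantee may be any function of the parameter and the horizon. The criterion is that each parameter can spread its allowed regret over information matrices so that a deterministic one-step inequality holds. With $K$ actions in dimension $d$ the criterion is tight up to a factor $\mathrm{poly}(d)\log K$, which does not depend on the horizon $n$. With infinitely many actions the factor is $\mathrm{poly}(d)\log\log n$. It follows that every policy is matched, at all parameters and times at once, by a deterministic policy that rarely switches, tolerates any subgaussian noise and has concentrated regret.

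## 1 Introduction

A regret bound is a function of the unknown environment and the horizon, and the first thing to ask about it is whether any algorithm attains it. This is usually settled one bound at a time. We give one criterion that applies to all of them.

Let $\mathcal A\subset\mathbb R^d$ be a compact set of $K\le\infty$ actions and let $\Theta\subset\mathbb R^d$ be any known set of parameters. In round $t$ the learner chooses $A_t\in\mathcal A$ and observes $Y_t=\langle A_t,\theta\rangle+\varepsilon_t$, where $\theta\in\Theta$ is unknown. The noise is standard Gaussian unless stated otherwise. The regret of a policy $\pi$ is

$$R^\pi_\theta(n)=\mathbb E_\theta\big[\hat R_\theta(n)\big],\qquad \hat R_\theta(n)=\sum_{t=1}^n\Delta_\theta(A_t),\qquad \Delta_\theta(a)=\max_{b\in\mathcal A}\langle b-a,\theta\rangle .$$

When $\mathcal A$ is the standard basis, this is the finite-armed bandit with arbitrary structure.

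Two general theories are available. The asymptotic theory gives the best coefficient of $\log n$ among consistent policies (Lai and Robbins, 1985; Graves and Lai, 1997; Lattimore and Szepesvári, 2017). Its finite-time versions carry additive terms that can dominate for a long time (Kirschner et al., 2021; Wagenmaker and Foster, 2023). The minimax theory bounds the worst-case regret by the decision-estimation coefficient (Foster et al., 2021, 2023). Its upper and lower bounds are separated by an estimation complexity and by logarithms of the horizon, so it does not distinguish bounded from logarithmic regret.

Neither theory describes how regret can be traded between environments at a finite horizon. Results of that kind exist for particular families of bounds (Lattimore, 2015b), as do sufficient conditions for bounded regret (Lattimore and Munos, 2014).

Our starting point is Optimally Confident UCB (Lattimore, 2015a; see also Lattimore, 2018). For unstructured bandits it has the optimal worst-case rate and also satisfies

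$$R_\theta(n)\in O\bigg(\sum_{i:\Delta_i>0}\frac1{\Delta_i}\log_+\frac n{H_i}\bigg),\qquad H_i=\sum_{j=1}^K\min\{\Delta_i^{-2},\Delta_j^{-2}\},$$

where $\log_+=\max\{1,\log\}$. The same paper shows that a smaller bound, conjectured by Bubeck and Cesa-Bianchi (2012), cannot be attained. Both results rest on one principle: the confidence with which an environment is rejected should be set by the regret that the learner may suffer there. That paper ends by asking whether its ideas carry over to linear bandits.

We show that a suitable form of the principle accounts for every attainable guarantee. Each parameter $\theta$ is given a measure $m_\theta$ on information matrices, of which an amount $m_\theta[n]$ is available by time $n$. Such a *budget* is *feasible* if it satisfies the deterministic inequality (2) below. Let $\bar\Delta_\theta$ be the largest gap. We prove that

$$\begin{aligned}
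\text{every feasible budget gives a policy with}\quad& R_\theta(n)\le \mathrm{poly}(d)\,L\,\big(m_\theta[n]+\bar\Delta_\theta\big),\\
\text{every policy gives a feasible budget with}\quad& m_\theta[n]\le \mathrm{poly}(d)\,R_\theta(n),
\end{aligned}$$

where $L=\log\min\{K,2+\log n\}$. No regularity is required of $\Theta$, of the policy or of the guarantee. For a finite action set the loss is bounded in $n$, so one statement covers bounded, logarithmic and polynomial regret and every rate in between.

## 2 Notation, Algorithm and Theorems

Assume that $d\ge2$, that $\mathcal A$ spans $\mathbb R^d$, and that some vector $\mathbf 1$ satisfies $\langle a,\mathbf 1\rangle=1$ for all $a\in\mathcal A$. The last condition can be arranged by appending a coordinate, and it makes $\Delta_\theta(a)$ linear in $a$. We write $\|b\|_U^2=b^\top Ub$ and use $C$ for universal constants. The standard facts that we use are stated in Appendix A.

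An *allocation* is a finitely supported function $T:\mathcal A\to\{0,1,2,\dots\}$. Its cost, hull and norm are

$$\Delta_\theta(T)=\sum_aT_a\Delta_\theta(a),\qquad H(T)=\operatorname{conv}\{\pm\sqrt{T_a}\,a\},\qquad \|b\|_T=\max_{u\in H(T)}\langle u,b\rangle .$$

Note that $\|\mathbf 1\|_T^2=\max_aT_a$. A *state* is an allocation with $\mathcal A\subset H(T)$. A *step* from $T$ is an allocation $T'\ge T$ with $H(T')\not\subset2H(T)$.

For a state $T$, let $\mathcal V(T)$ be the convex set of positive definite $V$ such that $V\preceq\sum_ap_aT_aaa^\top$ for some probability vector $p$. For positive semidefinite $U$ define

$$\Psi(U,T)=\inf_{V\in\mathcal V(T)}\operatorname{tr}(UV^{-1}).$$

This is a variance for estimating $\theta$ in the norm $\|\cdot\|_U$, and it is non-increasing in $T$. Every $V\in\mathcal V(T)$ satisfies $U\preceq\operatorname{tr}(UV^{-1})V$ and $\|b\|_V\le\|b\|_T$. Therefore

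$$\Psi(U,T)\le1\quad\Longrightarrow\quad\|b\|_U\le\|b\|_T\ \text{ for all }b.\tag{1}$$

**Definition.** A *budget* is a family $(m_\theta)_{\theta\in\Theta}$ of Borel measures on the positive semidefinite matrices for which $m_\theta[n]:=m_\theta\{U:\|\mathbf 1\|_U^2\le n\}$ is finite for every $n$. It is *feasible up to* $\bar n\le\infty$ if for every $\nu\in\mathbb R^d$ and every state $T$ with $\|\mathbf 1\|_T^2\le\bar n$ there is a step $T'=T'(\nu,T)$ such that, for all $\theta\in\Theta$,

$$\Delta_\theta(T'-T)\ \le\int_{\Psi(U,T)\le1}\big(\Psi(U,T)-\Psi(U,T')\big)\exp\big(\|\nu-\theta\|_U^2\big)\,m_\theta(dU).\tag{2}$$

*Feasible* means feasible up to $\infty$.

Think of $\nu$ as the current estimate. Environment $\theta$ pays for the step in proportion to the variance that the step removes at each resolution $U$. It pays exponentially more when the estimate contradicts it *at that resolution*. A step that is expensive for $\theta$ is thus allowed once the evidence against $\theta$ reaches the logarithm of the cost divided by the available budget. With cost $n\Delta$ and budget $K/\Delta$, this is the level $\log(n\Delta^2/K)$ that Optimally Confident UCB reaches when all gaps are equal.

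> **Algorithm 1: Budgeted exploration**
>
> **Input:** a budget with steps $T'(\nu,T)$, and an integer $M$.
>
> Choose $a_1,\dots,a_d\in\mathcal A$ maximising $|\det(a_1,\dots,a_d)|$. Set $s_i=T_{a_i}=d^2$, and $T_a=0$ for all other actions. Then repeat:
>
> 1. While some action $a$ has $\sqrt{T_a}\,a=\sum_ic_i\sqrt{s_i}\,a_i$ with some $|c_j|>2$, replace $(a_j,s_j)$ by $(a,T_a)$.
> 2. For each $i$ in turn, play $a_i$ until it has been played at least $Ms_i$ times in total.
> 3. Let $y_i$ be the mean of the first $Ms_i$ rewards of $a_i$, rounded to the nearest multiple of $(Ms_i)^{-1/2}$. Solve $\langle a_i,\nu\rangle=y_i$ for $\nu$.
> 4. Replace $T$ by $T'(\nu,T)$.

The initial allocation is a state by Lemma 14. The rounding serves only to make the set of estimates countable, so that the choice of steps is automatically measurable.

**Theorem 1.** *Suppose the budget is feasible up to $\bar n$, where $\min\{K,\bar n\}<\infty$. Let $q\ge1$ and*

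$$N=\min\{2d^2K^d,\ 2d(1+\log_2\bar n)^2\},\qquad M=\lceil32d^3(\log N+2q)\rceil .$$

*Then for any conditionally 1-subgaussian noise, all $\theta\in\Theta$ and all $n\le\bar n$, Algorithm 1 satisfies*

$$\mathbb E\big[\hat R_\theta(n)^q\big]^{1/q}\le M\big(4\,m_\theta[n]+d^3\bar\Delta_\theta\big).$$

*It changes action at most $2d+\frac d2\log_2n$ times in the first $n$ rounds.*

**Theorem 2.** *For every policy $\pi$, randomised or not, there is a feasible budget such that*

$$m_\theta[n]\le Cd^{17}R_\theta^\pi(n)\qquad\text{for all }\theta\in\Theta\text{ and all }n .$$

A policy designed for a fixed horizon is covered by continuing it arbitrarily. From now on let $L=\log\min\{K,2+\log\bar n\}$, so that $M\le Cd^3(dL+q)$. The corollaries below follow by applying the two theorems in turn.

**Corollary 3 (attainability).** *Let $\bar n=n<\infty$ and let $B:\Theta\to(0,\infty)$ satisfy $B(\theta)\ge\bar\Delta_\theta$. Define $\Gamma_n(B)=\inf_m\sup_\theta m_\theta[n]/B(\theta)$, the infimum being over budgets feasible up to $n$. Then*

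$$\frac{\Gamma_n(B)}{Cd^{17}}\ \le\ \inf_\pi\sup_{\theta\in\Theta}\frac{R_\theta^\pi(n)}{B(\theta)}\ \le\ Cd^4L\,\big(\Gamma_n(B)+d^3\big).$$

In particular, for any fixed finite action set and any $\Theta$ with gaps at most one, the minimax regret plus one is of order $\Gamma_n(1)+1$.

**Corollary 4 (bounded regret).** *If $K<\infty$, then some policy has $\sup_nR_\theta(n)<\infty$ for every $\theta\in\Theta$ if and only if some feasible budget consists of finite measures.*

**Corollary 5 (a complete class).** *Let $\min\{K,\bar n\}<\infty$ and $q\ge1$. For every policy $\pi$ there is a deterministic policy that switches $O(d\log n)$ times by time $n$ and, under any 1-subgaussian noise, satisfies*

$$\mathbb E\big[\hat R_\theta(n)^q\big]^{1/q}\le Cd^{21}(L+q)\big(R^\pi_\theta(n)+\bar\Delta_\theta\big)\qquad\text{for all }\theta\in\mathbb R^d,\ n\le\bar n .$$

*Here $R^\pi_\theta(n)$ is the regret of $\pi$ under Gaussian noise.*

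For finite action sets we may take $\bar n=\infty$, which makes the policy anytime. Choosing $q=\log(1/p)$ and applying Markov's inequality turns any bound in expectation into one that holds with probability $1-p$.

The exponents have not been optimised. Because of them, the theorems do not recover the dependence on the number of arms in the bound for Optimally Confident UCB. What they determine is the dependence on the parameter, the structure and the horizon.

Several ingredients have precedents. Spending an allowance as information accumulates is the idea behind the alpha-spending functions of Lan and DeMets (1983). Comparing regret with variance reduction is familiar from information-directed sampling (Russo and Van Roy, 2014). Sharing confidence between scales appears in the gap-entropy conjecture for best-arm identification (Chen and Li, 2016), resolved by Aronow et al. (2026) and Yao et al. (2026). Line 1 of the algorithm is the exchange procedure of Awerbuch and Kleinberg (2008).

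## 3 Proof of Theorem 1

We first sum (2) along the run and then check that the algorithm is well defined. The remaining task is to control the estimation error at one resolution $U$ at a time, which is what makes a union bound over time unnecessary when $K$ is finite.

### Part 0: Summing the payments

**Lemma 6.** *Let $T_0$ be a state and let $T_{k+1}=T'(\nu_k,T_k)$ with $\|\mathbf 1\|^2_{T_k}\le n\le\bar n$ for $0\le k<r$. Let $X_U$ be the largest value of $\|\nu_k-\theta\|_U^2$ over those $k<r$ with $\Psi(U,T_k)\le1$, or zero if there are none. Then*

$$\Delta_\theta(T_r-T_0)\le\int_{\|\mathbf 1\|_U^2\le n}e^{X_U}\,m_\theta(dU)\le m_\theta[n]\exp\Big(\max_{k<r}\|\nu_k-\theta\|^2_{T_k}\Big).$$

*Proof.* Add the inequalities (2). For fixed $U$, the differences $\Psi(U,T_k)-\Psi(U,T_{k+1})$ with $\Psi(U,T_k)\le1$ are non-negative and sum to at most one. The restriction on $\|\mathbf 1\|_U$ and the second inequality both follow from (1). ∎

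### Part 1: The basis

Fix $n\le\bar n$. Call an iteration *complete* if its plays finish within the first $n$ rounds.

**Lemma 7.** *In every complete iteration, $\|\mathbf 1\|_T^2\le n$ and each $w\in H(T)$ equals $\sum_i\kappa_ia_i$ with $|\kappa_i|\le2\sqrt{s_i}$. There are finitely many complete iterations, and together they make at most $\frac d2\log_2n$ replacements.*

*Proof.* A replacement more than doubles $|\det(\sqrt{s_1}a_1,\dots,\sqrt{s_d}a_d)|$, so line 1 terminates. The claim about $w$ then holds at the vertices of $H(T)$, and hence on all of it. Taking inner products with $\mathbf 1$ gives

$$\|\mathbf 1\|_T^2\le4d^2\max_is_i\le M\max_is_i\le n .$$

In a complete iteration $s_i\le n$, so the determinant is at most $n^{d/2}$ times its initial value. This bounds the number of replacements.

Finally, let $T_k$ be the allocation in iteration $k$ and pick $u_k\in H(T_{k+1})\setminus2H(T_k)$. If $j<k$ then $u_j\in H(T_k)$, so $u_k-u_j\notin H(T_k)$. The set $H(T_k)$ contains $H(T_0)$, which is a neighbourhood of the origin. Infinitely many complete iterations would therefore give an infinite separated subset of the bounded set $\sqrt n\operatorname{conv}(\pm\mathcal A)$. ∎

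Each pair $(a_i,s_i)$ causes at most one block of plays while it is in the basis, and the first incomplete iteration has at most $d$ blocks. This proves the bound on switches.

### Part 2: Concentration

Define $X_U$ as in Lemma 6, using the complete iterations.

**Lemma 8.** *For each fixed $U$ we have $\mathbb E[e^{qX_U}]\le4^q$.*

*Proof.* Write $U=\sum_{j=1}^dw_jw_j^\top$ and consider a complete iteration with $\Psi(U,T)\le1$. By (1) each $w_j$ lies in $H(T)$, so $w_j=\sum_i\kappa_{ij}a_i$ with $|\kappa_{ij}|\le2\sqrt{s_i}$.

Let $\bar\varepsilon_a(s)$ be the mean of the first $s$ noise terms of action $a$. Let $Z$ be the largest value of $|\kappa_{ij}\,\bar\varepsilon_{a_i}(Ms_i)|$ over $i$, $j$ and all such iterations. Rounding changes each $\kappa_{ij}y_i$ by at most $M^{-1/2}$, so

$$X_U\le d^3\big(Z+M^{-1/2}\big)^2\le2d^3Z^2+\tfrac1{32}.$$

We bound the tail of $Z$ in two ways.

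Suppose first that $K<\infty$. The number $\kappa_{ij}$ is determined by $i$, $j$ and the ordered basis, and does not depend on the counts. There are at most $d^2K^d$ such choices. For each of them $Ms_i\ge M\kappa_{ij}^2/4$, so Lemma 15 gives $\mathbb P\{Z>z\}\le2d^2K^de^{-Mz^2/8}$.

For the second bound, use that $Z$ is at most the largest value of $2\sqrt{s_i}\,|\bar\varepsilon_{a_i}(Ms_i)|$. By Lemma 7 at most $d(1+\log_2n)$ distinct actions occur. Number them in order of first play, and divide the range of $s_i$ into at most $1+\log_2n$ intervals $[2^k,2^{k+1})$. By Lemma 15, each action and interval contributes probability at most $2e^{-Mz^2/16}$.

Together these give $\mathbb P\{Z>z\}\le Ne^{-Mz^2/16}$. By the choice of $M$ we have $\mathbb P\{2d^3Z^2>y\}\le e^{-2qy}$ for $y\ge1$. Integrating the tail,

$$\mathbb E\big[e^{qX_U}\big]\le e^{q/32}\big(e^q+e^{-q}\big)\le4^q.\qquad∎$$

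### Part 3: Regret decomposition

Let $T_r$ be the allocation in the first incomplete iteration. By time $n$, action $a$ has been played at most $M(T_r)_a$ times. Since $\Delta_\theta(T_0)\le d^3\bar\Delta_\theta$, Lemma 6 gives

$$\hat R_\theta(n)\le M\Delta_\theta(T_r)\le Md^3\bar\Delta_\theta+M\int_{\|\mathbf 1\|^2_U\le n}e^{X_U}\,m_\theta(dU).$$

The theorem follows from Minkowski's integral inequality and Lemma 8. ∎

## 4 Proof of Theorem 2

The budget of $\theta$ records how much information $\pi$ had at the moments when it suffered regret in $\theta$. To find a step, we run $\pi$ in environment $\nu$ until its information competes with $T$ in some direction.

There are two difficulties. The run is random, while one step must suit every $\theta$. In addition, a round of the run can pay for the step only if the step reduces the variance at the resolution of that round. Part 1 discards the rounds for which this could fail. Parts 2 and 3 extract a deterministic step from the others, and Part 4 checks that they pay for it.

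### Part 0: Setup

Define the constants

$$\eta=\frac{c_0}{d^6},\quad\ell=\log\frac3\eta,\quad\lambda=6d\ell^2,\quad\delta=\frac1{8d^2\lambda},\quad\alpha=\frac1{16d^2\lambda},\quad\beta=\frac{12d^3}\eta,\quad\gamma=\frac{8ed\beta}{\alpha\delta}.$$

Here $c_0\in(0,1]$ is a universal constant small enough that $3072\,d^3\lambda^2\eta\le1$ for all $d$. This is possible because the left side is a constant multiple of $c_0\ell^4/d$. It follows that

$$e^{-\ell}\le\delta,\qquad16d\lambda\eta<1,\qquad3\eta/d\le\alpha^2/4,\qquad\gamma\le Cd^{17}.\tag{3}$$

Let $V_t=\sum_{s\le t}A_sA_s^\top$ and $U_t=\ell V_{t-1}+V_t/(4d)$. The budget is

$$m_\theta(\cdot)=\gamma\,\mathbb E_\theta\bigg[\sum_{t\ge1}\Delta_\theta(A_t)\,\mathbb 1\{U_t\in\cdot\}\bigg].$$

Since $\|\mathbf 1\|^2_{U_t}>t-1$, we have $m_\theta[n]\le\gamma R_\theta^\pi(n)$. It remains to prove feasibility.

Fix $\nu$ and a state $T$. By Lemma 16 there is a matrix $Q=\sum_ap_aT_aaa^\top$ with $\|u\|^2_{Q^{-1}}\le d$ on $H(T)$. Condition (2) is invariant under linear changes of coordinates, so we may assume $Q=I$. Then

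$$I\in\mathcal V(T),\qquad V\preceq dI\ \text{ for }V\in\mathcal V(T),\qquad\|\mathbf 1\|_T^{-2}\le\|a\|^2\le d\ \text{ for }a\in\mathcal A .$$

The lower bound on $\|a\|$ holds because $1=\langle a,\mathbf 1\rangle\le\|a\|\,\|\mathbf 1\|_Q\le\|a\|\,\|\mathbf 1\|_T$.

Let $\tau$ be the first round with $\operatorname{tr}V_\tau\ge1/(2\ell)$, which is at most $\|\mathbf 1\|_T^2$. For every $t\le\tau$,

$$\operatorname{tr}V_t\le2d,\qquad\Psi(U_t,T)\le\operatorname{tr}U_t\le1.\tag{4}$$

Write $v_t=A_t/\|A_t\|$.

### Part 1: Good rounds

Consider the action sequences $(A_1,\dots,A_t)$ with $t\le\tau$. For a measurable set $S$ of them, let

$$W(S)=\mathbb E_\nu\bigg[\sum_{t\le\tau}\mathbb 1\{(A_1,\dots,A_t)\in S\}\,A_tA_t^\top\bigg].$$

**Lemma 9.** *There is a non-empty set $S$ such that, with $W=W(S)$, every sequence in $S$ satisfies*

$$v_tv_t^\top\preceq\lambda(V_t+\eta I)\qquad\text{and}\qquad v_tv_t^\top\preceq\lambda(W+\eta I).\tag{5}$$

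*Proof.* Call $\operatorname{tr}W(S)$ the weight of $S$. The set of all sequences has weight at least $1/(2\ell)$. If $X\succeq0$ has trace at most $2d$, then

$$\log\det(I+X/\eta)\le d\log(1+2/\eta)\le d\ell .$$

By Lemma 17 we have $\sum_{t\le\tau}\|A_t\|^2_{(V_t+\eta I)^{-1}}\le d\ell$ on every run. The sequences with $\|v_t\|^2_{(V_t+\eta I)^{-1}}>\lambda$ therefore have weight at most $d\ell/\lambda=1/(6\ell)$. Let $S_0$ consist of the others.

Next we remove outliers repeatedly, following Dunagan and Vempala (2004). Put $W_j=W(S_j)$ and let $S_{j+1}$ consist of the sequences in $S_j$ with $\|v_t\|^2_{(W_j+\eta I)^{-1}}\le\lambda$. By Lemma 17,

$$\lambda\operatorname{tr}(W_j-W_{j+1})\le\operatorname{tr}\big((W_j+\eta I)^{-1}(W_j-W_{j+1})\big)\le\log\frac{\det(W_j+\eta I)}{\det(W_{j+1}+\eta I)}.$$

Summing over $j$, the weight removed is again at most $1/(6\ell)$. So $S=\bigcap_jS_j$ has positive weight. Dominated convergence gives $W_j\to W$. Now (5) follows, because $\|v\|^2_{X^{-1}}\le\lambda$ is equivalent to $vv^\top\preceq\lambda X$. ∎

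Call round $t$ *good* if $(A_1,\dots,A_t)\in S$. This depends only on the actions, so it is meaningful in every environment.

### Part 2: Change of measure

Define the finite number

$$g_\theta=\mathbb E_\theta\bigg[\sum_{t\text{ good}}\Delta_\theta(A_t)\exp\big(\|\nu-\theta\|^2_{U_t}\big)\bigg].$$

**Lemma 10.** *If $x>eg_\theta/\delta$, then $\mathbb P_\nu\big\{\sum_{t\text{ good}}\Delta_\theta(A_t)>x\big\}\le2\delta$.*

*Proof.* Let

$$J_t=\|\nu-\theta\|^2_{V_{t-1}},\qquad\xi_t=\sum_{s<t}\langle A_s,\nu-\theta\rangle\big(Y_s-\langle A_s,\nu\rangle\big).$$

On the history up to and including $A_t$, the density of $\mathbb P_\nu$ with respect to $\mathbb P_\theta$ is $\exp(\xi_t+J_t/2)$.

Let $E_t=\{\xi_t\le1+\ell J_t/2\}$. Under $\mathbb P_\nu$, the process $\exp(\ell\xi_t-\ell^2J_t/2)$ is a martingale with mean one. By Ville's inequality, the probability that some $E_t$ fails is at most $e^{-\ell}\le\delta$.

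On $E_t$ the density is at most $e\exp(\ell J_t)\le e\exp(\|\nu-\theta\|^2_{U_t})$. Hence

$$\mathbb E_\nu\bigg[\sum_{t\text{ good}}\Delta_\theta(A_t)\mathbb 1\{E_t\}\bigg]\le eg_\theta,$$

and Markov's inequality finishes the proof. ∎

The exceptional event depends on $\theta$. The next lemma uses linearity to reduce a union bound over $\Theta$ to a union bound over $d$ events.

**Lemma 11.** *There is a measurable $f:\mathcal A\to[0,\infty]$ with the following properties.*

1. *If $f(a)<\infty$, then $\Delta_\theta(a)\le(eg_\theta/\delta)f(a)$ for all $\theta\in\Theta$.*
2. *The event $E=\{\sum_{t\text{ good}}f(A_t)\le d\}$ satisfies $\mathbb P_\nu(E)\ge1-2d\delta$.*

*Proof.* Let $\mathcal F$ be the set of linear functions $\varphi$ that are non-negative on $\mathcal A$ and satisfy

$$\mathbb P_\nu\Big\{\sum_{t\text{ good}}\varphi(A_t)>1\Big\}\le2\delta .$$

Put $f=\sup_{\varphi\in\mathcal F}\varphi$. By Lemma 10, $\Delta_\theta/x\in\mathcal F$ for every $x>eg_\theta/\delta$, which gives the first property.

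Let $\mathcal F'\subset\mathcal F$ be finite. By Lemma 14 it contains $\varphi_1,\dots,\varphi_r$, with $r\le d$, such that all of its members are combinations of these with coefficients in $[-1,1]$. The $\varphi_i$ are non-negative, so $\max_{\varphi\in\mathcal F'}\varphi\le\sum_i\varphi_i$ on $\mathcal A$. A union bound gives the second property with this maximum in place of $f$. Now let $\mathcal F'$ increase to a countable dense subset of $\mathcal F$. ∎

### Part 3: Constructing the step

**Lemma 12.** *There are a step $T'$ from $T$ and a matrix $\bar V\in\mathcal V(T')$ such that:*

1. *$\Delta_\theta(T'-T)\le2ed\beta g_\theta/\delta$ for all $\theta\in\Theta$.*
2. *$I\preceq2\bar V$, and $v_tv_t^\top\preceq4\lambda\eta\bar V$ in every good round.*

*Proof.* Let $W_E=\mathbb E_\nu\big[\mathbb 1\{E\}\sum_{t\text{ good}}A_tA_t^\top\big]$. By (4), (5) and Lemma 11,

$$W-W_E\preceq2d\delta\cdot2d\cdot\lambda(W+\eta I)=\tfrac12(W+\eta I).$$

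Hence $W+\eta I\preceq2(W_E+\eta I)$, and every good round satisfies

$$v_tv_t^\top\preceq2\lambda(W_E+\eta I).\tag{6}$$

Since $S$ is non-empty and $2\lambda\eta<1$, this forces $W_E\ne0$. On $E$, every good action lies in $D=\{a:f(a)\le d\}$, so $D$ is non-empty.

Let $h(a)=f(a)+\|a\|^2$, which lies in $(0,2d]$ on $D$. The vectors $a/\sqrt{h(a)}$ with $a\in D$ are bounded. By Lemma 14 there are linearly independent $b_1,\dots,b_r\in D$ whose vectors span all the others with coefficients in $[-2,2]$. Put

$$P=\sum_{i=1}^r\frac{b_ib_i^\top}{h(b_i)}.$$

The Cauchy–Schwarz inequality gives $aa^\top\preceq4d\,h(a)P$ on $D$. On $E$ we have $\sum_{t\text{ good}}h(A_t)\le3d$. Therefore $W_E\preceq12d^2P$.

Define $T'$ by adding $\lceil\beta/h(b_i)\rceil$ to $T_{b_i}$ for each $i$. This is at most $2\beta/h(b_i)$ because $\beta\ge2d$. The first claim now follows from Lemma 11 and $f\le h$.

Let $\bar V=\frac12(I+\beta P/d)$. It belongs to $\mathcal V(T')$ because $I\in\mathcal V(T)$ and $\beta P/d\preceq\frac1r\sum_iT'_{b_i}b_ib_i^\top$. By the choice of $\beta$,

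$$W_E+\eta I\preceq12d^2P+\eta I=2\eta\bar V,$$

so (6) gives the second claim.

Finally, $H(T')\subset2H(T)$ would imply $\bar V\preceq4dI$ and hence $1\le16d\lambda\eta$. This contradicts (3), so $T'$ is a step. ∎

### Part 4: Paying for the step

**Lemma 13.** *Every good round satisfies $\Psi(U_t,T)-\Psi(U_t,T')\ge\alpha/4$.*

*Proof.* We first find a direction that is relevant to $U_t$, poorly known before the step and well known after it. Let $y=(V_t+\eta I)^{-1}v_t$ and $u=V_ty=v_t-\eta y$. By (5) we have $\|y\|_{V_t}^2+\eta\|y\|^2\le\lambda$. Consequently

$$uu^\top\preceq\lambda V_t\preceq4d\lambda U_t,\qquad\|u-v_t\|^2\le\lambda\eta\le\tfrac14 .$$

Lemma 12 then gives $uu^\top\preceq2v_tv_t^\top+2\lambda\eta I\preceq12\lambda\eta\bar V$. By (3), the vector $w=u/\sqrt{4d\lambda}$ satisfies

$$ww^\top\preceq U_t,\qquad\|w\|^2\ge d\alpha,\qquad ww^\top\preceq\tfrac14\alpha^2\bar V .$$

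Take any $V\in\mathcal V(T)$ and put $x=\|w\|^2_{V^{-1}}$. Then $x\ge\alpha$, because $V\preceq dI$. The matrix $(V+\frac\alpha4\bar V)/(1+\frac\alpha4)$ belongs to $\mathcal V(T')$, and so

$$\begin{aligned}
\frac{\Psi(U_t,T')}{1+\alpha/4}
&\overset{(a)}\le\operatorname{tr}\big(U_t(V+ww^\top/\alpha)^{-1}\big)
\overset{(b)}=\operatorname{tr}(U_tV^{-1})-\frac{w^\top V^{-1}U_tV^{-1}w}{\alpha+x}\\
&\overset{(c)}\le\operatorname{tr}(U_tV^{-1})-\frac{x^2}{\alpha+x}
\overset{(d)}\le\operatorname{tr}(U_tV^{-1})-\frac\alpha2 .
\end{aligned}$$

Here (a) uses $\frac\alpha4\bar V\succeq ww^\top/\alpha$, (b) is the Sherman–Morrison formula, (c) uses $U_t\succeq ww^\top$, and (d) uses $x\ge\alpha$. Take the infimum over $V$ and recall from (4) that $\Psi(U_t,T)\le1$. ∎

The integrand in (2) is non-negative. Keeping only the good rounds in the definition of $m_\theta$, the right side of (2) is therefore at least

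$$\frac{\gamma\alpha}4\,g_\theta=\frac{2ed\beta}\delta\,g_\theta .$$

By Lemma 12 this is at least $\Delta_\theta(T'-T)$ for every $\theta$. The budget is feasible. ∎

## 5 Brief Examples

A simpler test would let every environment offer its whole allowance at every state. Its value is

$$\Gamma^0_n=\sup_{\nu}\ \sup_{T:\,\|\mathbf 1\|_T^2\le n}\ \inf_{T'}\ \sup_{\theta\in\Theta}\ \Delta_\theta(T'-T)\exp\big(-\|\nu-\theta\|_T^2\big),$$

where $T$ ranges over states and $T'$ over steps. This has the form of the usual change-of-measure argument, and Lemma 6 shows that $\Gamma_n^0\le\Gamma_n(1)$. The next two examples show that it is not enough. They also show how Theorem 2 reduces lower bounds to counting.

### 5.1 Regret must be shared between scales

Let $\mathcal A=\{(1,x,x^2):x\in[0,\frac14]\}$ and $\theta_z=(z-z^2,2z,-1)$ for $z\in[0,\frac14]$. The mean reward is $z-(x-z)^2$, whose derivative in $z$ lies in $[\frac12,\frac32]$. Logarithmic regret in models of this type is known from the van Trees inequality (Broder and Rusmevichientong, 2012). We claim that for $n\ge27$,

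$$\Gamma_n^0\le30,\qquad\Gamma_n(1)\ge\tfrac1{48}e^{-9/4}\log(n/27).$$

For the first claim, let $a$ maximise $T_a$ and let $\hat z$ minimise $|\langle a,\nu-\theta_z\rangle|$. Adding $5T_a$ plays of $x=\hat z$ is a step. Since $|\hat z-z|\le4|\langle a,\nu-\theta_z\rangle|$, it costs $\theta_z$ at most $80\|\nu-\theta_z\|_T^2$. Finally, $80ye^{-y}\le30$ for all $y$.

For the second, take any budget feasible up to $n$. Draw $z$ uniformly and start from the initial state $T_0$ of Algorithm 1. Let $t_k$ be the total count in $T_k$, so that $t_0=27$. While $t_k\le n$:

- let $I_k$ be the largest dyadic interval that contains $z$ and has length at most $t_k^{-1/2}$;
- let $\nu_k$ be the parameter at its left endpoint, and put $T_{k+1}=T'(\nu_k,T_k)$.

Given $I_0,\dots,I_k$, the point $z$ is uniform on $I_k$. Each added play therefore has expected cost at least $1/(48t_k)$. Because $\sum_k(t_{k+1}-t_k)/t_k\ge\log(n/27)$, the expected total cost is at least $\frac1{48}\log(n/27)$. On the other hand $\|\nu_k-\theta_z\|^2_{T_k}\le9/4$, so Lemma 6 bounds the total cost by $e^{9/4}m_{\theta_z}[n]$.

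### 5.2 Confidence must be shared between scales

Take two arms, an integer $r\ge2$, the horizon $n=r^{2\lceil e^r\rceil+1}$ and the parameters

$$\theta_0=(0,-1/r),\qquad\theta_k=(r^{-k},\,r^{-k}+r^{-2k})\quad(k\ge1).$$

We claim that $\Gamma^0_n\le32\log r$ while $\Gamma_n(1)\ge\lfloor r/3000\rfloor$. Since $r\sim\log\log n$, the minimax regret is $\Omega(\log\log n)$ although the simpler test gives only $O(\log\log\log n)$. The mechanism is that of Farrell (1964).

For the first claim, consider the two steps that multiply $T_1$ or $T_2$ by five. Write $y_j=\|\nu-\theta_j\|_T^2$. If both steps have value above $\kappa=32\log r$, then

$$4T_2/r>\kappa e^{y_0}\qquad\text{and}\qquad4T_1r^{-2k}>\kappa e^{y_k}\ \text{ for some }k\ge1 .$$

By the triangle inequality,

$$16\max\{y_0,y_k\}\ge4\|\theta_0-\theta_k\|^2_T>\kappa\max\{e^{y_k},\,e^{y_0}/r\}.$$

As $\kappa\ge16$, this is impossible when $y_k\ge y_0$. Otherwise it gives both $y_0>2\log r$ and $r>e^{y_0}/y_0\ge e^{y_0/2}$, which is again impossible.

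For the second claim, suppose that a budget feasible up to $n$ has $m_\theta[n]\le b$ for all $\theta$, where $b=\lfloor r/3000\rfloor\ge1$. For $1\le k\le\lceil e^r\rceil$ take

$$T=(3000\,b\,r^{2k},\ r^2),\qquad\nu=(r^{-k},-1/r).$$

Any step more than quadruples $T_1$ or $T_2$. Since $\|\nu-\theta_k\|_T^2\le9$, environment $\theta_k$ can pay at most $e^9b<9000b$, which rules out the first option. So the step costs $\theta_0$ more than $3r$.

For $\theta_0$, the exponent in (2) is $r^{-2k}U_{11}$, and by (1) it is at most $r$. Hence

$$3r<eb+e^rm_{\theta_0}(D_k),\qquad D_k=\{U:\|\mathbf 1\|_U^2\le n,\ r^{2k}<U_{11}\le r^{2k+1}\}.$$

Thus $m_{\theta_0}(D_k)>2re^{-r}$. The sets $D_k$ are disjoint, so $m_{\theta_0}[n]>2r>b$, a contradiction.

## 6 Conclusions

Up to the stated factors, the regret guarantees attainable in a linear bandit are the masses of the feasible budgets. Designing a policy amounts to deciding, for each environment, at which resolutions it should spend its regret. The confidence levels then follow from (2). Several questions remain.

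**Dependence on the dimension.** The polynomial factors are large and surely loose. We do not know the smallest power of $d$ for which a one-step criterion can be tight.

**Infinite action sets.** Here a factor of $\log\log n$ remains, and Algorithm 1 needs an upper bound on the horizon. Both come from the second union bound in Lemma 8. We do not know whether this factor can be removed.

**Computation.** Any budget for which (2) can be verified gives an algorithm, but we have no efficient way to find a good budget or its steps. It would be useful to have explicit optimal budgets for natural action sets.

**Other feedback.** The proofs use only that $\Delta_\theta$ is non-negative and linear on $\mathcal A$, so they apply to any such cost, whether or not it is related to the observed reward. Changing action sets and reinforcement learning seem to need new ideas, because the learner can no longer repeat an action at will.

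## A Technical Lemmas

**Lemma 14** (Awerbuch and Kleinberg, 2008). *Let $\mathcal X\subset\mathbb R^d$ be bounded, with a span of dimension $r$. Suppose that $x_1,\dots,x_r\in\mathcal X$ have absolute determinant, computed in that span, at least $1/c$ times the supremum. Then every $x\in\mathcal X$ is a combination of them with coefficients in $[-c,c]$. Such points exist for $c=2$, and for $c=1$ if $\mathcal X$ is compact.*

*Proof.* Apply Cramer's rule. ∎

**Lemma 15.** *Let $\bar\varepsilon(s)$ be the mean of the first $s$ terms of a predictably selected subsequence of conditionally 1-subgaussian noise. For all $s_0,x>0$,*

$$\mathbb P\{\exists s\ge s_0:|\bar\varepsilon(s)|\ge x\}\le2\exp(-s_0x^2/2).$$

*Proof.* Apply Ville's inequality to the two supermartingales $\exp(\pm xs\bar\varepsilon(s)-sx^2/2)$. ∎

**Lemma 16** (Kiefer and Wolfowitz, 1960). *If a finite set $\mathcal X$ spans $\mathbb R^d$, then there is a probability vector $p$ such that $Q=\sum_xp_xxx^\top$ is invertible and $\|x\|^2_{Q^{-1}}\le d$ for all $x\in\mathcal X$.*

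**Lemma 17.** *If $0\preceq X\preceq Y$ and $\eta>0$, then*

$$\operatorname{tr}\big((Y+\eta I)^{-1}(Y-X)\big)\le\log\det(Y+\eta I)-\log\det(X+\eta I).$$

*Proof.* The function $\log\det$ is concave, and its gradient at $Y+\eta I$ is $(Y+\eta I)^{-1}$. This is the usual elliptical potential argument (see Abbasi-Yadkori et al., 2011). ∎
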